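# Pricing Server Time: A Short Proof of the *SkipPredict* Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahout and Mitzenmacher derive the mean response time of *SkipPredict*, a scheduling policy with costly predictions, from the general SOAP formula for rank-based scheduling. We give a short, self-contained proof of both the general formula and the *SkipPredict* formulas. We put a price on server time and add up the bill in two ways, by time and by job. One choice of price gives the work that an arriving job finds ahead of it, and a second gives its response time. The proof needs no vacation queue, no transforms, and no division of response time into waiting and residence time. It treats both cost models at once, and it supplies the terms for a job's own prediction time that the original statements omit.

## 1 Introduction

Predicted service times can greatly improve a scheduler, but producing them takes resources. Shahout and Mitzenmacher [1] study this tradeoff in the M/G/1 queue. Their policy, *SkipPredict*, obtains a cheap one-bit prediction for every job, and an expensive size prediction only for jobs predicted to be long. Their main result is a set of exact formulas for its mean response time (Lemmas 1–4 of [1]).

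Those formulas come from substituting into the SOAP formula of Scully, Harchol-Balter, and Scheller-Wolf [2, Theorem 5.5], which is quoted as Theorem 1 of [1]. Nearly all of the difficulty lies in that theorem. Its proof splits response time into two parts, represents each through busy periods of transformed systems, and treats earlier arrivals through a queue with server vacations. This raises a question.

> *Can the mean response time be found directly in the given queue, without any auxiliary system?*

To see the idea, suppose a job of size $s$ finds $V$ units of work ahead of it, and the later arrivals that overtake it bring load $\sigma$. Its response time $T$ then satisfies
$$\mathbb E[T]=\mathbb E[V]+s+\sigma\,\mathbb E[T].$$
Under *SkipPredict*, $\sigma$ changes as the job is served. The last term becomes $\mathbb E\int_0^T\sigma_t\,dt$, and the equation no longer determines $\mathbb E[T]$. We therefore charge $1/(1-\sigma_t)$ per unit of server time. Later arrivals run up expected charges at rate $\sigma_t/(1-\sigma_t)$. The two rates differ by exactly $1$, so subtracting leaves $\mathbb E[T]$.

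### 1.1 Contributions and Roadmap

- Section 3 describes rank-based scheduling and *SkipPredict*.
- Sections 4.1–4.4 prove the general formula. Ranks may be nonmonotonic, tied jobs may share the server, and second moments may be infinite.
- Section 4.5 derives the *SkipPredict* formulas for both cost models in one calculation.
- Section 4.6 matches them with the statements in [1] and explains the corrections that those statements need.

## 2 Related Work

Schrage and Miller [3] analyzed Shortest Remaining Processing Time through waiting and residence times. Mitzenmacher [4] extended their busy-period argument to predicted sizes. The SOAP analysis [2], presented again in Scully's thesis [5], covers general rank functions and is the closest earlier work. It also gives the Laplace–Stieltjes transform of response time, whereas we consider only means, as does [1]. Recent work on costly predictions by Liu, Lykouris, Shen, and Wierman [6] also relies on the formula from [2].

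Several of our ingredients are known. The quantities in Definition 1 come from [2], and our Lemma 3 is a sample-path form of its Pessimism Principle. Direct calculations of means in priority queues have a long history; see, for example, O'Donovan [7]. Lemma 2 adapts the classical calculation of mean workload from triangles and rectangles (see Brumelle [8]). Scully, Grosof, and Harchol-Balter [9] use a related quadratic balance for the work below a given rank. Accounting for delay one pair of jobs at a time is familiar from worst-case scheduling [10].

What we have not seen elsewhere is the age-dependent price, and the resulting reduction of the whole formula to one balance lemma. The price replaces the busy-period analysis of both waiting and residence time. The same lemma, with a different price, replaces the vacation queue.

## 3 Model

We consider an M/G/1 queue with arrival rate $\lambda$ and i.i.d. job types $\theta$. A job's type determines its *size* $S\in(0,\infty)$, which is all the server time it needs. We assume $\rho=\lambda\mathbb E[S]<1$, and that the functions of types used below are measurable.

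Job $K$ arrives at time $t_K$ with type $\theta_K$. Its *age* $a_K(t)$ is the service it has received by time $t$. The server works at total rate $1$ whenever a job is present, and its decisions depend only on the jobs present.

### 3.1 Rank-Based Scheduling

A job's type also determines its *rank* at each age in $[0,S)$. Ranks lie in a totally ordered set. The *state* $(K,b)$ is job $K$ at age $b$. A state of one job *outranks* a state of another if its rank is smaller, or if the ranks are equal and its job arrived first. Job $K$ *passes* age $b$ at the last time at which its age equals $b$. We use two properties.

- **(P)** Job $K$ does not pass age $b$ while another job present would outrank $(K,b)$ throughout its next $\varepsilon$ units of service, for some $\varepsilon>0$.
- **(M)** On every compact interval of ages in $[0,S)$, a job's rank attains a maximum.

Property (P) is the SOAP rule of serving the least rank, with ties broken First Come First Served (FCFS). It is worded so that jobs whose ranks are tied and rising may share the server.

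Property (M) takes the place of the technical conditions on ranks in [2]. For a piecewise monotone real rank function, it concerns only the values at jumps, and it holds if each such value is the larger one-sided limit. Section 4.6 shows that it cannot be dropped.

### 3.2 *SkipPredict* and Its Cost Models

A job has service time $X$ with density $f$. Given $X=x$, it is predicted *short* with probability $p(x)$, written $p_T(x)$ in [1], and *long* otherwise. A long job also receives a size prediction $R\ge0$, and
$$\Pr(\text{long},\ X\in dx,\ R\in dy)=(1-p(x))\,g(x,y)\,dx\,dy .$$
Let $z=\Pr(\text{long})$.

In the **server time cost model**, the two predictions occupy the server for times $c_1$ and $c_2$. Put $c=c_1+c_2$. A short job has size $c_1+X$, and a long job has size $c+X$. The rank at age $a$, ordered lexicographically, is
$$
\begin{cases}
\langle 2,-a\rangle & a<c_1,\\
\langle 1,-a\rangle & \text{short},\ a\ge c_1,\\
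\langle 3,-a\rangle & \text{long},\ c_1\le a<c,\\
\langle 4,R-(a-c)\rangle & \text{long},\ a\ge c.
\end{cases}
$$
This is the four-class policy of [1], with each boundary age assigned to the phase that begins there. The job in service always outranks all others, so (P) holds. The rank decreases on each of at most three left-closed intervals, so (M) holds.

In the **external cost model**, predictions use no server time. The schedule is the one above with $c_1=c_2=0$, and the charges for predictions are added to the mean response time afterward.

## 4 Formulas via Pricing

### 4.1 The General Formula

Fix the type of a tagged job $J$. Let $s$ be its size and $\operatorname{rank}_J(b)$ its rank at age $b$.

**Definition 1.** Consider a job of random type.

- An age of this job is *low* if its rank there is at most $\operatorname{rank}_J(b)$ for some $b\in[0,s)$. The low ages form maximal intervals. Let $X_0^{\rm old}$ be the length of the one containing age $0$, or $0$ if there is none. Let $X_1^{\rm old},X_2^{\rm old},\dots$ be the positive lengths of the others, padded with zeros.
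- For $a\in[0,s)$, let $X^{\rm new}(a)$ be the largest $y\le S$ such that each rank the job takes on $[0,y)$ is strictly less than $\operatorname{rank}_J(b)$ for some $b\in[a,s)$.

Put $\rho^{\rm old}=\lambda\mathbb E[X_0^{\rm old}]$ and $\rho^{\rm new}(a)=\lambda\mathbb E[X^{\rm new}(a)]$.

These are the old and new work of [1, 2], measured against $J$'s worst future rank. Our wording avoids taking a supremum of ranks.

**Theorem 1** (the SOAP formula). *Under (P) and (M), the equilibrium response time $T$ of $J$ satisfies*
$$
\mathbb E[T]=\frac{\lambda\sum_{i\ge0}\mathbb E[(X_i^{\rm old})^2]}{2(1-\rho^{\rm old})(1-\rho^{\rm new}(0))}+\int_0^s\frac{da}{1-\rho^{\rm new}(a)} .
$$

The proof uses two standard facts, neither of which concerns scheduling. The first is the compensation formula for marked Poisson arrivals [11, Chapter VIII]. If $Z_t(\theta)\ge0$ is predictable, then
$$
\mathbb E\sum_{t_K>0}Z_{t_K}(\theta_K)=\lambda\,\mathbb E\int_0^\infty\mathbb E_\theta[Z_t(\theta)]\,dt, \tag{1}
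$$
where $\mathbb E_\theta$ averages over an independent type. Informally, predictable means determined by the history strictly before $t$. Since ages are continuous, measurable functions of the types and current ages of jobs that arrived before $t$ are predictable.

The second is the renewal-reward theorem [12, Chapter VI], combined with the fact that Poisson arrivals see time averages [13]. Start the queue empty, let $\tau$ be the first time it becomes empty again, and suppose $\mathbb E[\tau]<\infty$. If $\varphi_t$ is a nonnegative function of the system state at time $t$, then the mean value seen by an arrival in equilibrium, whatever its own type, is
$$
\frac{1}{\mathbb E[\tau]}\;\mathbb E\int_0^\tau\varphi_t\,dt. \tag{2}
$$

### 4.2 The Pricing Lemma

In the next lemma, $w_t$ is the price of server time. A job of type $\theta$ arriving at time $t$ buys $Y_t(\theta)$ units at that price, and $B$ is the rest of the bill.

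**Lemma 1.** *Let $w_t\ge0$ and $0\le Y_t(\theta)\le S(\theta)$ be predictable, with $\mathbb E\int_0^n w_t\,dt<\infty$ for finite $n$. Put $\sigma_t=\lambda\mathbb E_\theta[Y_t(\theta)]$. Suppose a random variable $B\ge0$ satisfies*
$$
\int_0^n w_t\,dt\ \le\ B+\sum_{0<t_K\le n}w_{t_K}Y_{t_K}(\theta_K) \tag{3}
$$
*for all finite $n$, with equality for $n=\infty$. Then*
$$\mathbb E\int_0^\infty(1-\sigma_t)\,w_t\,dt=\mathbb E[B].$$

*Proof.* By (1), the sum in (3) has mean $\mathbb E\int_0^n\sigma_tw_t\,dt$. For finite $n$ this is finite. Subtracting it and letting $n\to\infty$ gives $\mathbb E\int_0^\infty(1-\sigma_t)w_t\,dt\le\mathbb E[B]$. If the left side is infinite, we are done. Otherwise $\mathbb E\int_0^\infty w_t\,dt<\infty$, because $\sigma_t\le\rho<1$, and the same subtraction is valid in the equality for $n=\infty$. ∎

For example, take $w_t=\mathbf 1\{t\le\tau\}$ and $Y=S$, and let $B$ be the first arrival time. The lemma gives $(1-\rho)\mathbb E[\tau]=1/\lambda$. Thus (2) applies, and every job eventually departs.

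### 4.3 The Work Found on Arrival

For a job $K$ present at time $t$, let $u_K(t)$ be the largest $u$ such that $[a_K(t),a_K(t)+u)$ consists of low ages of $K$. For an absent job, put $u_K(t)=0$. Let
$$V_t=\sum_{t_K<t}u_K(t),$$
and let $V$ be the value that $J$ finds on arrival in equilibrium.

**Lemma 2.** $\displaystyle \mathbb E[V]=\frac{\lambda\sum_i\mathbb E[(X_i^{\rm old})^2]}{2(1-\rho^{\rm old})}.$

*Proof.* Start the queue empty, and consider the jobs that arrive before $\tau$. When $V_t>0$ the server is busy, so $dt=\sum_L da_L(t)$. Hence
$$
\int_0^\tau V_t\,dt=\sum_K\int u_K\,da_K+\sum_{t_K<t_L}\int(u_K\,da_L+u_L\,da_K). \tag{4}
$$
As a function of age, $u_K$ falls linearly from $\ell$ to $0$ across a maximal low interval of length $\ell$, and it vanishes elsewhere. So the first sum equals
$$B=\tfrac12\sum_K\sum_i X_i^{\rm old}(\theta_K)^2.$$

To evaluate the term for a pair with $t_K<t_L$, we make two observations.

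*Only times at which both $u_K$ and $u_L$ are positive contribute.* Suppose $u_L(t)=0<u_K(t)$. Any progress would take $L$ past an age that is not low. By (P), $L$ therefore receives no service during $[t,t+u_K(t))$. The same holds with the two jobs exchanged.

*If both are positive at time $t$, then both jobs were at low ages throughout $[t_L,t]$.* Suppose not. By (M), there is a worst state among those the two jobs occupied during $[t_L,t]$. Say it is $(K,b)$; the other case is symmetric. Since $b$ is not low, $K$ passed it before $t$. At that moment, $L$ outranked $(K,b)$ at every age from its current one up to, but excluding, $a_L(t)+u_L(t)$. This contradicts (P).

The contributing times thus form a single interval, possibly empty, that starts at $t_L$. On it, $du_K=-da_K$ and $du_L=-da_L$, so the integrand is $-d(u_Ku_L)$. The product falls to zero at the end of the interval. Hence the pair contributes $u_K(t_L)\,u_L(t_L)$, and (4) becomes
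$$
\int_0^\tau V_t\,dt=B+\sum_L V_{t_L}\,X_0^{\rm old}(\theta_L).
$$

This is the equality in (3), with $w_t=V_t\mathbf 1\{t\le\tau\}$ and $Y=X_0^{\rm old}$. The inequality for finite $n$ holds because pairs with $t_L>n$ contribute nothing before time $n$. Also $\mathbb E[V_t]\le\rho t$, since $V_t$ is at most the work that has arrived. Lemma 1, followed by (1), gives
$$
(1-\rho^{\rm old})\,\mathbb E\int_0^\tau V_t\,dt=\mathbb E[B]=\frac{\lambda\,\mathbb E[\tau]}{2}\sum_i\mathbb E[(X_i^{\rm old})^2].
$$
Now apply (2). ∎

### 4.4 The Response Time

Let $J$ arrive at time $0$. The *allowance* of a job $L$ already present is $u_L(0)$. The allowance of a job that arrives when $J$ has age $a<s$ is its value of $X^{\rm new}(a)$.

**Lemma 3.** *While $J$ is present, each other job receives exactly its allowance. It receives all of it while $\rho^{\rm new}(a_J(t))$ still has the value it had when the two jobs were first present together.*

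*Proof.* Let $a$ and $\alpha$ be the ages of $J$ and $L$ when they are first present together. For either kind of job, the allowance is the largest $y$ such that each state of $L$ on $[\alpha,\alpha+y)$ outranks some $(J,b)$ with $b\in[a,s)$. To receive more than $y$, job $L$ would have to pass an age at which all remaining states of $J$ outrank it. Property (P) forbids this.

Now take $a'>a$ such that $a'=s$ or $\rho^{\rm new}(a')\ne\rho^{\rm new}(a)$. It remains to show that $L$ has received $y$ by the time $J$ reaches age $a'$.

Some rank of $J$ on $[a,a')$ is at least as large as all its ranks on $[a',s)$. This is vacuous if $a'=s$, and for $a'<s$ its failure would give $X^{\rm new}(a')=X^{\rm new}(a)$. So in the description of $y$ we may require $b<a'$. For any $y'<y$, property (M) lets us use a single such $b$ for all of $[\alpha,\alpha+y']$. By (P), $L$ has received $y'$ by the time $J$ passes $b$. As $y'<y$ is arbitrary, the claim follows. ∎

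*Proof of Theorem 1.* While $J$ is present, set
$$
w_t=\frac1{1-\rho^{\rm new}(a_J(t))},\qquad Y_t=X^{\rm new}(a_J(t)),
$$
and set both to zero afterward. They are predictable, and $w_t\le1/(1-\rho)$.

The server is busy throughout $[0,T)$, so we can split $\int w_t\,dt$ according to the job served. By Lemma 3, each job other than $J$ pays for exactly its allowance, at the price in force when it first met $J$. Therefore
$$
\int_0^\infty w_t\,dt=\underbrace{\int_0^s\frac{da}{1-\rho^{\rm new}(a)}}_{J\text{ itself}}+\underbrace{\frac{V}{1-\rho^{\rm new}(0)}}_{\text{earlier arrivals}}+\underbrace{\sum_{t_K>0}w_{t_K}Y_{t_K}(\theta_K)}_{\text{later arrivals}} .
$$
Let $B$ be the sum of the first two terms. Jobs arriving after time $n$ are not served before $n$, so (3) holds. Since $(1-\sigma_t)w_t=\mathbf 1\{t<T\}$, Lemma 1 says that $\mathbb E[T]=\mathbb E[B]$. Substituting Lemma 2 completes the proof. ∎

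### 4.5 *SkipPredict* in Both Cost Models

**Definition 2.** For a job of random type and $r\ge0$, let
$$
\begin{aligned}
A&=c_1+X\,\mathbf 1\{\text{short}\},\\
A_r&=A+\bigl(c_2+X\,\mathbf 1\{R<r\}\bigr)\mathbf 1\{\text{long}\},\qquad \rho_r=\lambda\mathbb E[A_r],\\
D_r&=\bigl(X-(R-r)\bigr)^+\,\mathbf 1\{\text{long},\ R>r\}.
\end{aligned}
$$

**Theorem 2.** *In the server time cost model, a predicted short job with service time $x$ has mean response time*
$$
\mathbb E[T(x)]^{PS}=\frac{\lambda\mathbb E[A^2]}{2(1-\lambda\mathbb E[A])}+c_1+x. \tag{5}
$$
*A predicted long job with service time $x$ and prediction $r$ has mean response time*
$$
\mathbb E[T(x,r)]^{PL}=\frac{\lambda\bigl(\mathbb E[A_r^2]+\mathbb E[D_r^2]\bigr)}{2(1-\rho_r)^2}+\frac{c_1+c_2}{1-\rho_r}+\int_0^x\frac{da}{1-\rho_{(r-a)^+}}. \tag{6}
$$
*In the external cost model, the same formulas hold with $c_1=c_2=0$.*

*Proof.* If $J$ is short, its largest rank is its initial one. No job starts with a smaller rank, so $X^{\rm new}(a)=0$. The low ages of any job are those in classes 1 and 2, and they form the single interval $[0,A)$. Theorem 1 with $s=c_1+x$ gives (5).

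If $J$ is long, its largest rank from age $a$ onward is $\langle4,q\rangle$, where $q=r-(a-c)^+$. Another job stays strictly below this rank during its predictions. It continues to do so until completion if it is short or has $R<q$. Otherwise it ceases to do so as soon as its predictions end. Thus $X^{\rm new}(a)=A_{q^+}$.

The low ages are those with rank at most $\langle4,r\rangle$. Since $R$ has no atoms, $X_0^{\rm old}=A_r$ almost surely. Only a long job with $R>r$ can have a further low interval, and it runs from age $c+R-r$ to completion. So $X_1^{\rm old}=D_r$, and there are no others. Theorem 1 with $s=c+x$ gives (6), whose middle term is the integral over ages in $[0,c)$. ∎

Averaging over types gives the overall mean response time,
$$
\int_0^\infty p(x)f(x)\,\mathbb E[T(x)]^{PS}\,dx+\int_0^\infty\!\!\int_0^\infty(1-p(x))\,g(x,y)\,\mathbb E[T(x,y)]^{PL}\,dy\,dx .
$$
Dividing the two terms by $1-z$ and $z$ gives the means for short and long jobs. In the server time cost model, the overall mean is the total cost. In the external cost model, one adds the charge for a cheap prediction and $z$ times the charge for an expensive one.

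### 4.6 Comparison with the Original Statements

In the notation of [1], where the subscript $T$ denotes the threshold, we have for $k=1,2$
$$
\begin{aligned}
\mathbb E[A]&=c_1+\mathbb E[S'_{<T}],\qquad \mathbb E[A^2]=c_1^2+2c_1\mathbb E[S'_{<T}]+\mathbb E[{S'_{<T}}^2],\\
\mathbb E[A_r^k]&=\mathbb E[{S''_{<T}}^k(c_1)]+c^k\,Q(T,r)+\mathbb E[{S''_{\ge T,r}}^k(c)],\\
\mathbb E[D_r^2]&=a(r).
\end{aligned}
$$
The three terms of $\mathbb E[A_r^k]$ come from short jobs, long jobs with $R>r$, and long jobs with $R<r$. With $c_1=c_2=0$, formula (6) is exactly Lemma 2 of [1]. The other statements of [1] agree with ours after three corrections.

1. **A job's own predictions.** Lemmas 3 and 4 of [1] omit the term $c_1$ in (5) and the term $(c_1+c_2)/(1-\rho_r)$ in (6). These terms are necessary. For instance, as $\lambda\to0$ the printed formula for a long job tends to $x$, although that job occupies the server for $x+c_1+c_2$.
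2. **The mean service time of a short job.** The last term in Lemmas 1 and 3 of [1] should be the conditional mean $\mathbb E[X\mid\text{short}]$. With the definition given there, this is $\mathbb E[S'_{<T}]/(1-z)$.
3. **Averaging over predictions.** For fixed $x$, the weight in Lemma 5 of [1] should be the conditional density $g(x,y)/f(x)$ in place of the marginal density of the prediction.

Finally, Theorem 1 is false without some condition such as (M). Let every job have size $2$, with rank $a$ at ages $a<1$ and rank $-1$ from age $1$ on. A later arrival never exceeds $J$ in age, and it receives at most one unit of service before $J$ departs. The mean workload is $2\lambda/(1-2\lambda)$, so
$$\mathbb E[T]\le\frac{2+2\lambda/(1-2\lambda)}{1-\lambda}.$$
However, $X_0^{\rm old}=X^{\rm new}(0)=2$, so the formula would give at least $2\lambda/(1-2\lambda)^2$. This exceeds the bound for $\lambda$ near $1/2$.

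## 5 Conclusion

The SOAP mean formula, and with it the analysis of *SkipPredict*, follows from one balance equation for Poisson arrivals. Using the work ahead of the tagged job as the price produces the factor $1/(1-\rho^{\rm old})$. Using $1/(1-\rho^{\rm new}(a))$ as the price produces the remaining factor and the integral together. The other policies in [1], namely FCFS, 1bit, SPRPT, and *DelayPredict*, also have ranks that decrease within finitely many phases, so Theorem 1 covers them as well.
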